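\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{On the CLT for discrete Fourier transforms in Banach spaces: a necessary and sufficient condition on the marginal law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Hilbert space, the discrete Fourier transform of a square integrable, purely non-deterministic time series is known to be asymptotically Gaussian at almost every frequency. We prove a converse. Fix a centered, square integrable law on a separable Banach space. The same CLT holds for all purely non-deterministic series with this marginal if and only if the law is a bounded linear image of a square integrable law on a Hilbert space. Otherwise there is an absolutely regular series with this marginal whose normalized transform tends to infinity, in probability, at almost every frequency. The criterion is expressed through covariance eigenvalues and also covers empirical processes indexed by countable classes. In particular, for every continuous marginal the frequency domain version of Donsker's theorem can fail under absolute regularity. A logarithmic mixing rate restores it at almost every frequency.
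\end{abstract}

\section{Introduction}

Let $(X_t\colon t\in\Z)$ be a centered and strictly stationary sequence of random functions, taking values in a real separable Banach space $B$. Frequency domain inference for such data rests on the discrete Fourier transform
$$
S_n(\theta)=\sum_{t=1}^n X_te^{-\ii t\theta},\qquad \theta\in[-\pi,\pi],
$$
and on the approximation of $S_n(\theta)/\sqrt n$ by a Gaussian element.

For Hilbert spaces, \citet{PT} justified this approximation under cumulant conditions. \citet{CH}, extending the scalar theorem of \citet{PW}, then showed that at almost every frequency no rate of dependence is needed. Apart from $E\|X_0\|^2<\infty$ they only ask that the process be \emph{purely non-deterministic}. With $\cG_t=\sigma(X_s\colon s\le t)$ and $\cG_{-\infty}=\bigcap_t\cG_t$ this means the following.

\begin{Assumption}\label{ass1}
The sequence $(X_t)$ is stationary and ergodic, and $E[X_0|\cG_{-\infty}]$ vanishes almost surely.
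\end{Assumption}

Related theorems for scalar observations are due to \citet{CC} and \citet{BP}, and for random measures to \citet{Bj}.

Many statistical questions are not posed in a Hilbert norm. Simultaneous confidence bands for curves call for the supremum norm, see \citet{DKA}. In quantile spectral analysis one transforms the indicators $1\{\xi_t\le x\}$ of a real series and wants limits which are uniform in $x$, see \citet{KVDH}. These papers impose quantitative dependence conditions. It is therefore natural to ask how far the theorem of Cerovecki and H\"ormann reaches. Beyond Assumption~\ref{ass1}, their only hypothesis concerns the law of one observation. Which marginal laws, in which norms, admit a CLT of this kind? A first guess is that it suffices for the marginal to satisfy the CLT for independent summands.

We answer the question completely, and the guess turns out to be false. By Theorem~\ref{th:banach}, the admissible marginals are exactly the bounded linear images of square integrable laws on Hilbert spaces. So every CLT of this kind is a linear image of the Hilbert space theorem. For any other marginal we construct an absolutely regular process such that $\|S_n(\theta)\|/\sqrt n\to\infty$ in probability for almost every $\theta$. Theorem~\ref{th:class} gives the same dichotomy for empirical processes, with an explicit criterion: the square roots of the principal component variances have to be uniformly summable. Theorem~\ref{th:size} shows that this sum also measures the worst possible size of the transform. Theorem~\ref{th:universal} identifies the classes for which the CLT holds whatever the marginal is. The half-lines are not among them.

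Sufficiency of the criterion follows from \citet{CH} and Pietsch's domination theorem. Our main contribution is necessity. Its closest ancestor is the theorem of \citet{Kw} that the Fourier transform is bounded on $L^2(\R;B)$ only if $B$ is isomorphic to a Hilbert space. There one may choose the vectors freely, whereas here their distribution is prescribed and only their order in time is at our disposal. For half-lines the problem is akin to the divergence of rearranged trigonometric series (see \citealp{Ol}), with the additional constraint that all coefficients be equal. We handle the constraint by showing that every unitary matrix can be imitated by one discrete Fourier transform, using only repetition of coordinates and factors of modulus one.

Section~\ref{se:main} contains the main results. Section~\ref{se:ex} applies them to the geometry of the space, to continuous curves and to empirical distribution functions. In the last case we also prove a CLT under a logarithmic mixing rate. The remaining proofs are in Section~\ref{se:proofs}.

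\section{Main results}\label{se:main}

We first fix some notation. Let $P$ be a probability measure on a Polish space $\cX$ and let $\cF$ be a countable class of real functions in $L^2(P)$. We write $Pf=\int f\,dP$ and $\tilde f=f-Pf$. For a stationary sequence $(\xi_t)$ with marginal law $P$ put
$$
Z_n(\theta;f)=\frac1{\sqrt n}\sum_{t=1}^n\tilde f(\xi_t)e^{-\ii t\theta},\qquad
\|Z_n(\theta)\|_\cF=\sup_{f\in\cF}|Z_n(\theta;f)|.
$$
In this setting $(\cG_t)$ denotes the filtration of $(\xi_t)$, and Assumption~\ref{ass1} takes the following form.

\begin{Assumption}\label{ass2}
The sequence $(\xi_t)$ is stationary and ergodic, and $E[\tilde f(\xi_0)|\cG_{-\infty}]=0$ a.s.\ for each $f\in\cF$.
\end{Assumption}

Let $\beta(k)$ be the coefficient of absolute regularity between $\cG_0$ and $\sigma(\xi_s\colon s\ge k)$. The sequence is \emph{absolutely regular} if $\beta(k)\to0$. It is then ergodic and $\cG_{-\infty}$ is trivial \citep{Br}, so Assumption~\ref{ass2} holds.

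We use two known limit theorems.
\begin{description}
\item[(CH)] If $(Y_t)$ takes values in a real separable Hilbert space, satisfies Assumption~\ref{ass1} and has $E\|Y_0\|^2<\infty$, then for almost every $\theta$ the sequence $n^{-1/2}\sum_{t=1}^nY_te^{-\ii t\theta}$ converges in distribution to a centered complex Gaussian element \citep[Theorem~1]{CH}.
\item[(PW)] Under Assumption~\ref{ass2}, each series $(f(\xi_t))$ has a spectral density, which we write as $\sigma_f^2/(2\pi)$. For almost every $\theta$, the real and imaginary parts of $Z_n(\theta;f)$ converge jointly to independent $\mathcal N(0,\sigma_f^2(\theta)/2)$ variables \citep[Theorem~2.1 and Lemma~4.2]{PW}.
\end{description}
Fourier transforms are always viewed in the complexification of the space at hand.

Our criterion involves only the covariance structure of the marginal. Define
\begin{equation}\label{tau}
\tau(\cF,P)=\sup\ \tr\Big(\big[\sqrt{m_im_j}\,\Cov_P(f_i,f_j)\big]_{i,j\le d}^{1/2}\Big),
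\end{equation}
where the supremum runs over $d\ge1$, $f_1,\dots,f_d\in\cF$ and probability vectors $(m_1,\dots,m_d)$. The trace equals $\sum_j\sqrt{\lambda_j}$, where the $\lambda_j$ are the principal component variances of the random function $f\mapsto f(\xi_0)$ when the index set carries the weights $m_i$.

We call a law $\mu$ on $B$ \emph{Hilbertian} if it is the law of $AY$, where $Y$ is a random element of a separable Hilbert space $H$ with $E\|Y\|^2<\infty$ and $A\colon H\to B$ is bounded and linear. A set $\cF\subset B^*$ is \emph{norming} if $\|x\|=\sup_{f\in\cF}|f(x)|$ for all $x\in B$. Countable norming sets exist because $B$ is separable.

\begin{Theorem}\label{th:banach}
Let $\mu$ be a centered law on $B$ with $\int\|x\|^2d\mu<\infty$.
\begin{description}
\item[(I)] If $\mu$ is Hilbertian, then for every process with marginal $\mu$ which satisfies Assumption~\ref{ass1}, and for almost every $\theta$, the sequence $S_n(\theta)/\sqrt n$ converges in distribution to a centered complex Gaussian element.
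\item[(II)] If $\mu$ is not Hilbertian, then there is a stationary, absolutely regular process with marginal $\mu$ such that, for almost every $\theta$,
$$
\|S_n(\theta)\|/\sqrt n\to\infty\quad\text{in probability}.
$$
\end{description}
Moreover, for any countable norming set $\cF$, the law $\mu$ is Hilbertian if and only if $\tau(\cF,\mu)<\infty$.
\end{Theorem}

There is thus no intermediate case. In {\bf(II)} all finite dimensional projections obey the CLT at almost every frequency, and yet no subsequence is tight. Note that the theorem classifies marginal laws. An individual process with a non-Hilbertian marginal may well satisfy the CLT.

We derive Theorem~\ref{th:banach} from its counterpart for empirical processes.

\begin{Theorem}\label{th:class}
Let $\cF\subset L^2(P)$ be countable.
\begin{description}
\item[(I)] If $\tau(\cF,P)<\infty$, then for every sequence with marginal $P$ which satisfies Assumption~\ref{ass2}, and for almost every $\theta$, the process $Z_n(\theta;\cdot)$ converges in distribution in $\ell^\infty(\cF)$ to a tight, centered complex Gaussian element.
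\item[(II)] If $\tau(\cF,P)=\infty$, then there is a stationary, absolutely regular sequence with marginal $P$ such that, for almost every $\theta$,
$$
\sup_{f\in\cF}\sigma_f(\theta)=\infty\quad\text{and}\quad\|Z_n(\theta)\|_\cF\to\infty\ \text{ in probability}.
$$
\end{description}
\end{Theorem}

In the Banach space setting, the first relation in {\bf(II)} means that there is not even a bounded spectral density operator at almost every frequency. The next result is a quantitative version, which is informative also for finite classes.

\begin{Theorem}\label{th:size}
Let $\cF\subset L^2(P)$ be countable and $\tau=\tau(\cF,P)$. For every stationary sequence with marginal $P$ and every $n$,
$$
\frac1{2\pi}\int_{-\pi}^\pi E\|Z_n(\theta)\|_\cF^2\,d\theta\le\tau^2.
$$
Conversely, let $0<K<\tau/6$ and $\delta>0$. There are $\rho<1$ and a stationary sequence with marginal $P$ and $\beta(k)\le\rho^k$ such that $\sup_{f\in\cF}\sigma_f(\theta)\ge K$ outside a set of Lebesgue measure at most $\delta$.
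\end{Theorem}

The mechanism behind the lower bounds is easy to see for a Gaussian marginal, say the law of $\sum_j\gamma_jx_j$ with independent standard normal $\gamma_j$. Replace each $\gamma_j$ by a stationary Gaussian series occupying its own frequency band, of width proportional to $\|x_j\|^2$. At a typical frequency only one summand is then visible, and it is amplified to size $(\sum_j\|x_j\|^2)^{1/2}$. For a general marginal the orthogonal components are functions of one another and cannot be filtered separately. Proposition~\ref{prop:unitary} below allows us to separate them in frequency all the same.

We close this section with the distribution-free statement.

\begin{Theorem}\label{th:universal}
Let $\cF$ be a countable class of bounded Borel functions on $\cX$ and let $x_0\in\cX$. The conclusion of Theorem~\ref{th:class}\,{\bf(I)} holds for every marginal $P$ if and only if there are bounded families $(c(f))_{f\in\cF}$ and $(y(x))_{x\in\cX}$ in a Hilbert space such that
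\begin{equation}\label{rkhs}
f(x)-f(x_0)=\langle c(f),y(x)\rangle,\qquad f\in\cF,\ x\in\cX.
\end{equation}
\end{Theorem}

Up to additive constants, these classes are the bounded subsets of reproducing kernel Hilbert spaces with bounded kernels. For independent data the family of universal Donsker classes is much larger, see \citet{Du}. It includes, for instance, all countable Vapnik--Chervonenkis classes of sets.

\section{Examples}\label{se:ex}

Before turning to specific models we record two other expressions for $\tau$. Inner products of functions are taken in $L^2(P)$. We call $\varphi_1,\dots,\varphi_d$ a \emph{Bessel system} if $\sum_j\langle g,\varphi_j\rangle^2\le\|g\|^2$ for all $g\in L^2(P)$.

\begin{Lemma}\label{le:tau}
The following numbers are both equal to $\tau(\cF,P)^2$:
\begin{description}
\item[(a)] the supremum of $\sum_j\langle\tilde f_j,\varphi_j\rangle^2$ over all finite Bessel systems $(\varphi_j)$ and all $f_j\in\cF$;
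\item[(b)] the infimum of $\sum_k\|g_k\|^2$ over all square summable sequences $(g_k)$ in $L^2(P)$ such that each $f\in\cF$ has a representation $\tilde f=\sum_kc_k(f)g_k$ with $\sum_kc_k(f)^2\le1$.
\end{description}
If the infimum is finite, it is attained with all $g_k$ in the closed linear span $\mathcal L$ of $\{\tilde f\colon f\in\cF\}$.
\end{Lemma}

\begin{proof}
Denote the two numbers by $\kappa_a$ and $\kappa_b$. Given $(f_j)$ and $(m_j)$, define $T\varphi=(\sqrt{m_j}\langle\tilde f_j,\varphi\rangle)_{j\le d}$. The matrix in \eqref{tau} is $TT^*$, so the trace in \eqref{tau} is the trace norm of $T$.

A representation as in {\bf(b)} factors $T$ into the map $\varphi\mapsto(\langle g_k,\varphi\rangle)_k$ and the matrix $(\sqrt{m_j}c_k(f_j))_{j,k}$. Their squared Hilbert--Schmidt norms are $\sum_k\|g_k\|^2$ and at most $1$. Hence $\tau^2\le\kappa_b$.

Next take a Bessel system, with signs chosen so that $\alpha_j=\langle\tilde f_j,\varphi_j\rangle\ge0$, and let $m_j$ be proportional to $\alpha_j^2$. The map $V\colon\R^d\to L^2(P)$ sending the $j$th unit vector to $\varphi_j$ is a contraction. Thus $(\sum_j\alpha_j^2)^{1/2}=\tr(TV)\le\tau$, which gives $\kappa_a\le\tau^2$.

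Finally suppose that $\kappa_a<\infty$. Then $\varphi\mapsto(\langle\tilde f,\varphi\rangle)_f$ is a $2$-summing operator from $\mathcal L$ to $\ell^\infty(\cF)$. By Pietsch's domination theorem \citep[Theorem~2.12]{DJT} there is a probability measure $\nu$ on the unit ball of $\mathcal L$ such that
$$
\sup_{f\in\cF}\langle\tilde f,\varphi\rangle^2\le\kappa_a\int\langle g,\varphi\rangle^2d\nu(g),\qquad\varphi\in\mathcal L.
$$
The right side is the quadratic form of a non-negative operator with trace at most $\kappa_a$. It therefore equals $\sum_k\langle g_k,\varphi\rangle^2$ for some $g_k\in\mathcal L$ with $\sum_k\|g_k\|^2\le\kappa_a$. The functional $(\langle g_k,\varphi\rangle)_k\mapsto\langle\tilde f,\varphi\rangle$ has norm at most one on a subspace of $\ell^2$, and the Riesz theorem provides $c(f)$. So $\kappa_b\le\kappa_a$.
\end{proof}

\bigskip\noindent
\emph{Example 1: The geometry of the space.}\bigskip

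\noindent
For independent summands, a second moment always implies the CLT exactly in the spaces of type~2 \citep{HP}. These include $L^p$ for $2\le p<\infty$. For the CLT at almost every frequency the situation is different. Recall that a law is \emph{pregaussian} if its covariance is that of a Gaussian element of $B$.

\begin{Theorem}\label{th:geometry}
Consider the square integrable $B$-valued processes which satisfy Assumption~\ref{ass1}.
\begin{description}
\item[(a)] All those with a pregaussian marginal satisfy the CLT at almost every frequency if and only if $B$ has cotype~2.
\item[(b)] All of them satisfy the CLT at almost every frequency if and only if $B$ is isomorphic to a Hilbert space.
\end{description}
\end{Theorem}

\begin{proof}
Theorem~\ref{th:banach} reduces this to known facts about Hilbertian laws, compare \citet{CT}. We give the short argument. Let $B$ have cotype~2 and let $G$ be Gaussian with the covariance of $\mu$. For a Bessel system put $x_j=\int x\varphi_j(x)d\mu(x)$. The covariance of $\sum_j\gamma_jx_j$ is dominated by that of $G$, and so
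$$
\sum_j\|x_j\|^2\le C\,E\Big\|\sum_j\gamma_jx_j\Big\|^2\le C\,E\|G\|^2.
$$
Hence $\tau<\infty$ by Lemma~\ref{le:tau}\,{\bf(a)}. If $B$ does not have cotype~2, there is a series $\sum_j\gamma_jx_j$ which converges in mean square although $\sum_j\|x_j\|^2=\infty$. Taking $\varphi_j=\gamma_j$ on the underlying probability space shows that its law has $\tau=\infty$. This proves {\bf(a)}.

If all centered square integrable laws are Hilbertian, they all satisfy the ordinary CLT for independent summands. Then $B$ has type~2, and by {\bf(a)} cotype~2. By \citet{Kw} it is isomorphic to a Hilbert space. The converse is {\bf(CH)}.
\end{proof}

\bigskip\noindent
\emph{Example 2: Continuous curves.}\bigskip

\noindent
Let $\mathcal D$ be $[0,1]$ or the circle $\R/\Z$, and equip $C(\mathcal D)$ with the supremum norm.

\begin{Theorem}\label{th:curves}
Let $\mu$ be a centered, square integrable law on $C(\mathcal D)$, and let $\lambda_k$ be the eigenvalues of its covariance operator on $L^2(\mathcal D)$. If $\sum_k\sqrt{\lambda_k}=\infty$, then case {\bf(II)} of Theorem~\ref{th:banach} occurs. If $\mathcal D$ is the circle, the covariance is rotation invariant and $\sum_k\sqrt{\lambda_k}<\infty$, then case {\bf(I)} occurs.
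\end{Theorem}

\begin{proof}
Let $\mu$ be the law of $AY$ and let $W$ be the covariance operator of $Y$. For an orthonormal basis $(e_j)$ of $H$ we have $\sum_j(Ae_j)(u)^2\le\|A\|^2$ for all $u$. So $A$ is Hilbert--Schmidt as a map into $L^2(\mathcal D)$, and $AW^{1/2}$ is of trace class. Its singular values are the $\sqrt{\lambda_k}$, which proves the first claim.

In the rotation invariant case $\lambda_k=E|\hat X(k)|^2$, $k\in\Z$, where $X$ has law $\mu$. Use the Hilbert norm $\|x\|_H^2=\sum_k\lambda_k^{-1/2}|\hat x(k)|^2$ on functions with $\hat x(k)=0$ whenever $\lambda_k=0$. By the Cauchy--Schwarz inequality $H$ embeds continuously in $C(\mathcal D)$, and $E\|X\|_H^2=\sum_k\sqrt{\lambda_k}$.
\end{proof}

For Brownian motion $\lambda_k$ is of order $k^{-2}$. Hence there is an absolutely regular series of Brownian curves for which the CLT in the supremum norm fails at almost every frequency. As a second case take randomly shifted curves $g(\cdot-\xi_t)$, with $g$ continuous of mean zero and $\xi_t$ uniform on the circle. Here case {\bf(I)} occurs exactly when the Fourier series of $g$ converges absolutely.

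\bigskip\noindent
\emph{Example 3: Empirical distribution functions.}\bigskip

\noindent
Let $P$ be a law on $\R$ with a continuous distribution function. Let $\mathcal H$ be the class of indicators $1_{(-\infty,x]}$ with rational $x$. By right continuity, restricting to rational $x$ does not affect suprema. Let $\mathcal H_d$ be the analogous class with one threshold at each of the quantile levels $1/d,\dots,(d-1)/d$.

\begin{Theorem}\label{th:edf}
Let $P$ be continuous.
\begin{description}
\item[(a)] For $d\ge2$ we have $\pi^{-1}\log d\le\tau(\mathcal H_d,P)\le\lceil\log_2d\rceil$.
\item[(b)] There is a stationary, absolutely regular sequence with marginal $P$ such that $\|Z_n(\theta)\|_{\mathcal H}\to\infty$ in probability for almost every $\theta$.
\item[(c)] If a stationary sequence with marginal $P$ satisfies
\begin{equation}\label{lograte}
\sum_{k\ge2}\frac{(\log k)^2}{k}\,\beta(k)<\infty,
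\end{equation}
then for almost every $\theta$ the process $Z_n(\theta;\cdot)$ converges in distribution in $\ell^\infty(\mathcal H)$ to a tight Gaussian element.
\end{description}
\end{Theorem}

By {\bf(a)} and Theorem~\ref{th:size}, the worst-case size of the transform over $d-1$ equally spaced quantile levels is of exact order $\log d$. For independent data it stays bounded. Condition \eqref{lograte} holds if $\beta(k)=O((\log k)^{-a})$ for some $a>3$. For comparison, the theorem of \citet{DMR} at $\theta=0$ uses $\sum_k\beta(k)<\infty$. We do not know whether \eqref{lograte} is optimal, and we have no explicit mixing rate for the sequence in {\bf(b)}.

\begin{proof}[Proof of {\bf(a)} and {\bf(b)}]
The covariance matrix of $\mathcal H_d$ has entries $d^{-1}(\min(i,j)-ij/d)$. This is $d^{-1}$ times the inverse of the tridiagonal matrix with entries $-1,2,-1$. With equal weights, the matrix in \eqref{tau} therefore has the eigenvalues
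$$
\frac1{4d(d-1)\sin^2(\pi j/2d)}\ge\frac1{\pi^2j^2},\qquad 1\le j<d.
$$
This gives the lower bound. For the upper bound put $r=\lceil\log_2d\rceil$ and group the $d$ quantile cells into dyadic blocks of sizes $1,2,\dots,2^{r-1}$. Each half-line in $\mathcal H_d$ is a disjoint union of at most $r$ blocks. In Lemma~\ref{le:tau}\,{\bf(b)} take as $g_k$ the centered indicators of the blocks, multiplied by $\sqrt r$. Then $\sum_k\|g_k\|^2\le r^2$.

By continuity $\tau(\mathcal H,P)\ge\tau(\mathcal H_d,P)$ for all $d$, so {\bf(b)} follows from Theorem~\ref{th:class}.
\end{proof}

Part {\bf(c)} is proved in Section~\ref{se:tight}.

\section{Proofs}\label{se:proofs}

\subsection{Preliminary lemmas}

Write $e(y)=e^{2\pi\ii y}$ and $\Z_N=\Z/N\Z$. Functions on $\Z_N$ carry the normalized norm $\|x\|^2=N^{-1}\sum_t|x(t)|^2$. The Fourier transform
$$
\Phi_Nx(l)=N^{-1/2}\sum_{t\in\Z_N}x(t)e(-tl/N)
$$
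is unitary. We call a map $a\colon\Z_N\to\Z_M$ \emph{$\varepsilon$-balanced} if each of its fibres has at most $(1+\varepsilon)N/M$ points. For $\varepsilon\le1$ this implies $\|x\circ a\|\le2\|x\|$. The aim of this subsection is the following result.

\begin{Proposition}\label{prop:unitary}
Let $U$ be a unitary $M\times M$ matrix and $\varepsilon>0$. There are an integer $N$, $\varepsilon$-balanced maps $a,b\colon\Z_N\to\Z_M$, and functions $s,v$ of modulus one on $\Z_N$ such that
\begin{equation}\label{rep}
\big\|\Phi_N\big(s\cdot(x\circ a)\big)-v\cdot\big((Ux)\circ b\big)\big\|\le\varepsilon\|x\|\quad\text{for all }x\colon\Z_M\to\mathbb C.
\end{equation}
\end{Proposition}

Say that a set $\cU$ of unitary $M\times M$ matrices is \emph{representable} if for each $\varepsilon>0$ a single triple $(N,a,b)$ as in the proposition works for all $U\in\cU$. The phases $s$ and $v$ may depend on $U$.

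We begin with circulant matrices, whose eigenvalues we imitate by Gauss sums. For prime moduli, the joint equidistribution of twisted Gauss sums is a deep theorem of \citet{Ka}. We work modulo $p^2$ instead. There the sums have a classical explicit form (see \citealp[Chapter~12]{IK}), and the argument becomes elementary.

\begin{Lemma}\label{le:circ}
For each $M$, the set of all unitary circulant $M\times M$ matrices is representable.
\end{Lemma}

\begin{proof}
Fix $\delta>0$.

\emph{Step 1: Passing to the circle.} For $x\colon\Z_M\to\mathbb C$ put $h_x(\omega)=x(\lfloor M\omega\rfloor)$, $\omega\in\R/\Z$. Its $L^2$ norm is $\|x\|$. If $C$ is a unitary circulant, say $(Cx)(j)=\sum_r\alpha_rx(j+r)$, then $h_{Cx}=\sum_r\alpha_rh_x(\cdot+r/M)$. Hence
$$
\hat h_{Cx}(k)=d_k\hat h_x(k),\qquad d_k=\sum_r\alpha_re(kr/M).
$$
Each $d_k$ is an eigenvalue of $C$, so $|d_k|=1$. Let $h_x^m(\omega)=\sum_{|k|\le m}\hat h_x(k)e(k\omega)$. Since $x$ ranges over a finite dimensional space, we can fix $m$ such that $\|h_x-h_x^m\|_{L^2}\le\delta\|x\|$ for all $x$. By convergence of Riemann sums, all large $p$ then satisfy
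\begin{equation}\label{riemann}
\frac1p\sum_{j=0}^{p-1}|h_x(j/p)-h_x^m(j/p)|^2\le4\delta^2\|x\|^2\quad\text{for all }x.
\end{equation}

\emph{Step 2: Independent phases.} Put $L=(2m+1)!$ and $c_k=1+(k+m+1)L$ for $|k|\le m$. A prime dividing two of the $c_k$ would divide $L$, which is impossible. So these integers are pairwise coprime and larger than one. For a non-zero integer vector $(n_k)$ we thus have $\prod_kc_k^{n_k}\ne1$, and the same is true modulo every large prime $p$. For such $p$, the average of $\prod_k\psi(c_k)^{n_k}$ over the Dirichlet characters $\psi$ modulo $p$ is zero. By Weyl's criterion the points $(\psi(c_k))_{|k|\le m}$ become equidistributed in the $(2m+1)$-torus as $p\to\infty$. In particular they are $\delta$-dense in the maximum metric for all large primes $p$. Take such a prime $p>c_m$ for which \eqref{riemann} also holds, and let $N=p^2$.

\emph{Step 3: Gauss sums.} For a unit $t$ of $\Z_N$ define $q(t)\in\Z_p$ by $t^{p-1}\equiv1-pq(t)$ modulo $p^2$. Then $q(tt')=q(t)+q(t')$ and $q(1+pz)=z$. In particular $q$ takes each value $p-1$ times. Consider the characters
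$$
\chi_k(t)=\psi(t)\,e(c_kq(t)/p),\qquad|k|\le m,
$$
extended by zero to the non-units. They are pairwise orthogonal. Each unit can be written uniquely as $r(1+pz)$ with $1\le r<p$ and $z\in\Z_p$. Therefore
$$
\Phi_N\chi_k(1)=\frac1p\sum_{r=1}^{p-1}\chi_k(r)e(-r/p^2)\sum_{z\in\Z_p}e\big((c_k-r)z/p\big)=\chi_k(c_k)e(-c_k/p^2).
$$
Call this number $\Gamma_k$. A change of variables gives $\Phi_N\chi_k=\Gamma_k\bar\chi_k$ on the units. Since $|\Gamma_k|=1$, Parseval's identity extends this to all of $\Z_N$. Now $\Gamma_k$ is $\psi(c_k)$ times a number of modulus one which does not depend on $\psi$. Given $C$, we can therefore choose $\psi$ such that $|\Gamma_k-d_k|\le\delta$ for all $|k|\le m$.

\emph{Step 4: Conclusion.} For units $t$ let $\omega(t)=Lq(t)/p\in\R/\Z$. This takes each value $j/p$ equally often, and $\chi_k=\chi_0\,e(k\omega)$. Consequently
$$
\Phi_N\big(\chi_0\,h_x^m(\omega)\big)=\sum_{|k|\le m}\Gamma_k\hat h_x(k)\bar\chi_k,
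\qquad
\bar\chi_0\,h_{Cx}^m(-\omega)=\sum_{|k|\le m}d_k\hat h_x(k)\bar\chi_k.
$$
These two functions differ by at most $\delta\|x\|$ in norm. On the units put
$$
a=\lfloor M\omega\rfloor,\qquad b=\lfloor-M\omega\rfloor,\qquad s=\chi_0,\qquad v=\bar\chi_0.
$$
On the $p$ non-units put $a=b=0$ and $s=v=1$. By \eqref{riemann}, replacing $h^m$ by $h$ costs at most $2\delta\|x\|$ on either side. The non-units cost at most $(M/p)^{1/2}\|x\|$ on either side. So \eqref{rep} holds for $U=C$ with error $5\delta+2(M/p)^{1/2}$. The maps $a$ and $b$ do not depend on $C$, and their fibres have at most $N/M+2p$ points. It remains to take $\delta$ small and then $p$ large.
\end{proof}

A circulant consists of two Fourier transforms with a diagonal matrix in between. So Lemma~\ref{le:circ} says that one transform can do the work of two, and this can be iterated.

\begin{Lemma}\label{le:double}
If $\cU$ is representable, then so is $\{V^*U\colon U,V\in\cU\}$.
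\end{Lemma}

\begin{proof}
Let $\varepsilon\le1$ and choose $(N,a,b)$ for $\cU$ with accuracy $\varepsilon$. By Lemma~\ref{le:circ} choose $(N',a',b')$ for the unitary $N\times N$ circulants, again with accuracy $\varepsilon$. Let $U,V\in\cU$ have the phases $s_U,v_U$ and $s_V,v_V$, and consider the unitary circulant
$$
C=\Phi_N^{-1}\,\mathrm{diag}(v_V\bar v_U)\,\Phi_N.
$$
Put $y=s_U\cdot(x\circ a)$ and $y'=s_V\cdot((V^*Ux)\circ a)$. Both $\Phi_NCy$ and $\Phi_Ny'$ lie within $\varepsilon\|x\|$ of $v_V\cdot((Ux)\circ b)$. Thus $\|Cy-y'\|\le2\varepsilon\|x\|$. If $s',v'$ are the phases for $C$, we obtain
$$
\big\|\Phi_{N'}\big(s'\cdot(y\circ a')\big)-v'\cdot(y'\circ b')\big\|\le\varepsilon\|y\|+2\|Cy-y'\|\le6\varepsilon\|x\|.
$$
This is \eqref{rep} for $V^*U$, with the maps $a\circ a'$ and $a\circ b'$ and the phases $s'\cdot(s_U\circ a')$ and $v'\cdot(s_V\circ b')$. The two maps are $3\varepsilon$-balanced and do not depend on $U$ and $V$.
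\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unitary}]
Let $\cU_0$ be the set of products $DCD'$, where $C$ is a unitary circulant and $D,D'$ are diagonal and unitary. The diagonal factors can be absorbed into $s$ and $v$, so $\cU_0$ is representable. It contains the identity and is closed under adjoints. By repeated use of Lemma~\ref{le:double}, the proposition holds for all finite products of elements of $\cU_0$. The set of matrices for which it holds for every $\varepsilon$ is closed. Hence this set contains the closed group generated by $\cU_0$.

This group is the full unitary group. (Factorizations into circulant and diagonal matrices are studied by \citealp{HuP}.) Indeed, its Lie algebra contains all imaginary diagonal matrices and the circulant $\ii J$, where $J$ has all entries equal to one. Conjugating $\ii J$ by diagonal matrices gives $\ii(z_r\bar z_{r'})_{r,r'}$ for all $z$ in the $M$-torus. For $j\ne k$ and $w\in\mathbb C$, multiply by $2\,\mathrm{Re}(w\bar z_jz_k)$ and average over $z$. The result is $\ii(wE_{jk}+\bar wE_{kj})$, where the $E_{jk}$ are the matrix units. So the Lie algebra contains all skew-Hermitian matrices. The claim follows because the unitary group is connected.
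\end{proof}

\subsection{Sequences with a prescribed marginal}

Throughout this subsection $\tau=\tau(\cF,P)$. We first turn a large value of $\tau$ into an orthogonal matrix.

\begin{Lemma}\label{le:disc}
Let $0<K<\tau$ and $\delta>0$. There are an integer $M$, probability measures $(P_i)_{i\in\Z_M}$ with average $P$, an orthogonal $M\times M$ matrix $U$ and a finite set $\cF_0\subset\cF$ such that the vectors $x_f=(P_i\tilde f)_{i\in\Z_M}$ satisfy
$$
\max_{f\in\cF_0}|(Ux_f)(j)|>K
$$
for all but at most $\delta M$ indices $j$.
\end{Lemma}

\begin{proof}
By Lemma~\ref{le:tau} there are $f_1,\dots,f_d\in\cF$ and a Bessel system $\varphi_1,\dots,\varphi_d$ with $\sum_r\langle\tilde f_r,\varphi_r\rangle^2>K^2$. Pass to $\cX\times[0,1]$ with the product of $P$ and Lebesgue measure. The matrix $I-[\langle\varphi_r,\varphi_{r'}\rangle]$ is non-negative definite, so it is the Gram matrix of some centered functions of the second coordinate. Adding these to the $\varphi_r$ makes the system orthonormal and leaves the numbers $\langle\tilde f,\varphi_r\rangle$ unchanged.

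The product space has no atoms. We can therefore approximate the $\varphi_r$ by functions which are constant on the cells of a partition into $D$ sets of equal probability. After orthonormalizing again, we may assume that the $\varphi_r$ are such step functions. Put $\alpha_r=\langle\tilde f_r,\varphi_r\rangle$ and discard the indices with $\alpha_r=0$. We still have $\Sigma:=\sum_{r\le d}\alpha_r^2>K^2$. Complete the system to an orthonormal basis $\varphi_1,\dots,\varphi_D$ of the step functions.

Let $M$ be a large multiple of $D$ and list each cell $M/D$ times. Let $P_i$ be the law of the first coordinate given the $i$th cell in this list. The $\varphi_r$ now are orthonormal functions on $\Z_M$, and $x_f=\sum_{r\le D}\langle\tilde f,\varphi_r\rangle\varphi_r$. Choose disjoint non-empty sets $J_r\subset\Z_M$ with
$$
|J_r|=\big\lfloor(M-D)\alpha_r^2/\Sigma\big\rfloor\quad(r\le d),\qquad|J_r|=1\quad(d<r\le D).
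$$
Let $U$ be orthogonal with $U\varphi_r=(M/|J_r|)^{1/2}1_{J_r}$ for $r\le D$. For $r\le d$ and $j\in J_r$ we get
$$
|(Ux_{f_r})(j)|=|\alpha_r|(M/|J_r|)^{1/2}\ge\Sigma^{1/2}>K.
$$
The sets $J_1,\dots,J_d$ miss at most $2D$ points, so it suffices to have $M\ge2D/\delta$.
\end{proof}

Proposition~\ref{prop:unitary} multiplies the coordinates by phases. We cannot do this to the observations without changing their law. Instead we let the phases modulate the probabilities with which the observations are drawn. For a stationary sequence $\zeta$ with marginal $P$ and $0<\rho<1$ write
$$
\Lambda_f(\zeta,\rho;\theta)=\sum_{h\in\Z}\rho^{|h|}\,\Cov\big(f(\zeta_h),f(\zeta_0)\big)e^{-\ii h\theta}.
$$
This is a Poisson integral of the spectral measure of $(\tilde f(\zeta_t))$, so it is non-negative.

\begin{Lemma}\label{le:zeta}
Let $0<K<\tau/6$ and $\delta>0$. There are a stationary sequence $\zeta$ with marginal $P$ and $\rho\in(0,1)$ such that $\sup_{f\in\cF}\Lambda_f(\zeta,\rho;\theta)\ge K^2$ outside a set of measure at most $\delta$.
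\end{Lemma}

\begin{proof}
Fix $K'$ with $6K<K'<\tau$ and let $\delta'=\delta/(8\pi)$. Apply Lemma~\ref{le:disc} with $K'$ and $\delta'$, and then apply Proposition~\ref{prop:unitary} to the matrix $U$. Put $w_f=s\cdot(x_f\circ a)$. If $\varepsilon\le1$ is small enough, then \eqref{rep}, Chebyshev's inequality and the balance of $b$ give
\begin{equation}\label{good}
\max_{f\in\cF_0}|\Phi_Nw_f(l)|\ge K'
\end{equation}
for all but at most $3\delta'N$ values of $l\in\Z_N$.

Let $R$, $\alpha$ and $\eta$ be independent and uniform on $\Z_N$, $\R/2\pi\Z$ and $[0,2\pi/N]$, respectively. Put $\bar P=N^{-1}\sum_tP_{a(t)}$ and
$$
r_t=\mathrm{Re}\big(s(t+R)e^{\ii(\alpha+t\eta)}\big),\qquad
Q_t=\Big(1-\frac{r_t}3\Big)P-\frac13\bar P+\frac{1+r_t}3P_{a(t+R)}.
$$
Since $a$ is balanced we have $\bar P\le2P$. As $|r_t|\le1$, each $Q_t$ is a probability measure. Given $(R,\alpha,\eta)$, let the $\zeta_t$ be independent with laws $Q_t$. The map $(R,\alpha,\eta)\mapsto(R+1,\alpha+\eta,\eta)$ preserves the distribution of the triple, so $\zeta$ is stationary. Averaging $Q_t$ over $\alpha$ and then over $R$ shows that its marginal is exactly $P$.

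With $W_t=w_f(t+R)e^{\ii(\alpha+t\eta)}$ we have the decomposition
$$
\tilde f(\zeta_t)=\big(\tilde f(\zeta_t)-Q_t\tilde f\big)+\frac13\big(P_{a(t+R)}\tilde f-\bar P\tilde f\big)+\frac16W_t+\frac16\overline{W_t}.
$$
The four processes on the right are mutually orthogonal at all lags. For the first one this holds because its conditional mean is zero, and for the others it follows by integrating over $\alpha$. So the spectral measure of $(\tilde f(\zeta_t))$ dominates that of $(W_t/6)$. Let $I_l$ be the arc from $2\pi l/N$ to $2\pi(l+1)/N$. Fourier inversion on $\Z_N$ yields
$$
E\big[W_h\overline{W_0}\big]=\frac1N\sum_l|\Phi_Nw_f(l)|^2Ee^{\ii h(2\pi l/N+\eta)}
=\sum_l|\Phi_Nw_f(l)|^2\int_{I_l}e^{\ii h\theta}\frac{d\theta}{2\pi}.
$$
For $\theta$ in the interior of $I_l$ it follows that
$$
\liminf_{\rho\uparrow1}\Lambda_f(\zeta,\rho;\theta)\ge|\Phi_Nw_f(l)|^2/36.
$$
If $l$ satisfies \eqref{good}, the right side exceeds $K^2$ for some $f\in\cF_0$. The remaining arcs have total length at most $6\pi\delta'<\delta$. Hence every $\rho$ close enough to one has the required property.
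\end{proof}

The sequence $\zeta$ need not be ergodic. We obtain mixing by restarting it at random times.

\begin{Lemma}\label{le:mix}
Let $\zeta^{(k)}$ be finitely or countably many stationary sequences with marginal $P$. Let $\rho_k\in(0,1)$ and $p_k>0$ with $\sum_kp_k=1$. There is a stationary, absolutely regular sequence with marginal $P$ such that, for all $f\in\cF$ and almost all $\theta$,
$$
\sigma_f^2(\theta)=\sum_kp_k\Lambda_f(\zeta^{(k)},\rho_k;\theta).
$$
If there is only one sequence, then $\beta(n)\le\rho_1^n$.
\end{Lemma}

\begin{proof}
We construct a Markov chain whose states are pairs $(k,y)$ with $y=(y_0,y_1,\dots)$ a sequence in $\cX$. Let $\Pi_k$ be the law of $(k,(\zeta_t^{(k)})_{t\ge0})$, and let $\nu$ be the mixture of the $\Pi_k$ with weights proportional to $p_k(1-\rho_k)$. From $(k,y)$ the chain moves to $(k,(y_1,y_2,\dots))$ with probability $\rho_k$. Otherwise it restarts from an independent draw from $\nu$. The law $\Pi=\sum_kp_k\Pi_k$ is invariant. Run the chain in its stationary regime and let $\xi_t$ be the coordinate $y_0$ of the state at time $t$. Then $\xi_t$ has law $P$.

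The index $k$ itself performs an irreducible, aperiodic chain with invariant law $(p_k)$. At any fixed time after a restart, the law of the state is a mixture of the $\Pi_k$. Its weights converge to $(p_k)$ in total variation. From each state a restart occurs after a geometric time. So the total variation distance between $\Pi$ and the $n$-step law from $(k,y)$ is bounded by a number $\epsilon_n(k)\le1$ which tends to zero. By the Markov property $\beta(n)\le\sum_kp_k\epsilon_n(k)\to0$. With a single sequence we have $\nu=\Pi$ and can take $\epsilon_n(1)=\rho_1^n$.

Given the state at time $0$ and a restart in $\{1,\dots,h\}$, the variable $\xi_h$ has law $P$. Therefore
$$
\Cov\big(f(\xi_h),f(\xi_0)\big)=\sum_kp_k\rho_k^{|h|}\,\Cov\big(f(\zeta_h^{(k)}),f(\zeta_0^{(k)})\big),
$$
and this identifies the spectral density.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:banach}--\ref{th:universal}}

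\begin{proof}[Proof of Theorem~\ref{th:class}]
Suppose that $\tau<\infty$. Take $g_k\in\mathcal L$ from Lemma~\ref{le:tau} and put $Y(x)=(g_k(x))_k$. This is an $\ell^2$-valued function with $P\|Y\|^2=\tau^2$. Define a contraction $A\colon\ell^2\to\ell^\infty(\cF)$ by $Ay=(\langle c(f),y\rangle)_f$. Since $\cF$ is countable, $(\tilde f(x))_f=AY(x)$ for $P$-almost every $x$. Thus
\begin{equation}\label{factor}
Z_n(\theta;\cdot)=A\Big(n^{-1/2}\sum_{t=1}^nY(\xi_t)e^{-\ii t\theta}\Big)\quad\text{a.s.}
\end{equation}
Assumption~\ref{ass2} extends by continuity to all functions in $\mathcal L$. By the tower property, $(Y(\xi_t))$ then satisfies Assumption~\ref{ass1} with its own filtration. Part {\bf(I)} follows from {\bf(CH)} and the continuous mapping theorem.

Suppose that $\tau=\infty$. For each $k\ge1$ apply Lemma~\ref{le:zeta} with $K^2=k2^k$ and $\delta=2^{-k}$. Combine the resulting sequences by Lemma~\ref{le:mix} with $p_k=2^{-k}$. Then $\sup_f\sigma_f^2\ge k$ outside a set of measure at most $2^{-k}$, so $\sup_f\sigma_f^2=\infty$ almost everywhere. By {\bf(PW)}, for almost every $\theta$ and all $f\in\cF$, the variable $|Z_n(\theta;f)|^2$ converges in distribution to an exponential variable with mean $\sigma_f^2(\theta)$. For such $\theta$ and every $c>0$,
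$$
\limsup_{n\to\infty}\Pr\big(\|Z_n(\theta)\|_\cF\le c\big)\le\inf_{f\in\cF}\frac{c^2}{\sigma_f^2(\theta)}=0.
$$
This proves {\bf(II)}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:size}]
The upper bound follows from \eqref{factor} and Parseval's identity. For the lower bound apply Lemma~\ref{le:zeta}, and then Lemma~\ref{le:mix} with a single sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:banach}]
Take $\cX=B$, $P=\mu$ and a countable norming set $\cF$. This identifies $B$ with a closed subspace of $\ell^\infty(\cF)$. If $\tau(\cF,\mu)<\infty$, then $x=AY(x)$ for $\mu$-almost all $x$, with $A$ and $Y$ as above. So $Y$ takes its values in the closed subspace $H=A^{-1}(B)$ of $\ell^2$, and $\mu$ is Hilbertian. Conversely, if $\mu$ is the law of $AY$, then $f(AY)=\langle A^*f,Y\rangle$. Since $\tau$ depends only on covariances, Lemma~\ref{le:tau}\,{\bf(b)}, applied with the centered coordinates of $\|A\|Y$, gives $\tau^2\le\|A\|^2E\|Y\|^2$. Parts {\bf(I)} and {\bf(II)} now follow from Theorem~\ref{th:class}.
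\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:universal}]
By Theorem~\ref{th:class} we have to show that \eqref{rkhs} is equivalent to $\tau(\cF,P)<\infty$ for all $P$.

Assume \eqref{rkhs}. Project the $y(x)$ onto the closed span of the $c(f)$, and orthonormalize the $c(f)$ to get a basis of this span. The coordinates of $y(x)$ are then finite linear combinations of functions $f(x)-f(x_0)$, so they are measurable. Lemma~\ref{le:tau}\,{\bf(b)} gives $\tau(\cF,P)\le\sup_f\|c(f)\|\sup_x\|y(x)\|$.

Assume conversely that $\tau(\cF,P)$ is always finite. If $P=\sum_k2^{-k}P_k$, then $\Cov_P\ge2^{-k}\Cov_{P_k}$ as quadratic forms, and so $\tau(\cF,P)\ge2^{-k/2}\tau(\cF,P_k)$. It follows that $\tau(\cF,P)\le C$ for some $C>0$ and all $P$.

Fix a finite set $\cX_0$ containing $x_0$. Consider all factorizations \eqref{rkhs} on $\cX_0$ with $\sup_f\|c(f)\|\le1$, and let $\mathcal V$ be the set of the corresponding vectors $(\|y(x)\|^2)_{x\in\cX_0}$. Taking direct sums with weights $\sqrt t$ and $\sqrt{1-t}$ shows that $\mathcal V$ is convex.

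Given a probability $Q$ on $\cX_0$, let $P$ be the average of $Q$, the point mass at $x_0$ and the uniform law on $\cX_0$. Lemma~\ref{le:tau} yields $\tilde f=\langle c(f),Y\rangle$ on $\cX_0$ with $P\|Y\|^2\le C^2$. Then $y=Y-Y(x_0)$ gives an element of $\mathcal V$ with $Q$-mean at most $6C^2$. If $\mathcal V$ were disjoint from the open convex set $\{z\colon\max_xz_x<7C^2\}$, a separating hyperplane would provide a $Q$ for which all elements of $\mathcal V$ have mean at least $7C^2$. Hence some factorization on $\cX_0$ has $\max_x\|y(x)\|^2<7C^2$.

The Gram kernels of these families of vectors are uniformly bounded. Let $\cX_0$ increase to $\cX$ along the net of finite subsets and take a pointwise cluster point. It is a non-negative definite kernel on the disjoint union of $\cF$ and $\cX$, and the associated vectors satisfy \eqref{rkhs}.
\end{proof}

\subsection{Tightness under a logarithmic rate}\label{se:tight}

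\begin{proof}[Proof of Theorem~\ref{th:edf}\,{\bf(c)}]
By the probability integral transform we may take $P$ uniform on $[0,1]$. Write $Z_n(\theta;u)$ for the transform of $1_{[0,u]}$. By {\bf(CH)}, for almost every $\theta$ the finite dimensional distributions at dyadic points $u$ have Gaussian limits. It therefore suffices to prove asymptotic equicontinuity in $u$, see \citet[Section~1.5]{VW}. Condition \eqref{lograte} and the Cauchy--Schwarz inequality show that $m_j=\lceil2^{j/8}\rceil$ satisfies
\begin{equation}\label{sums}
\sum_jj^2\beta(m_j)<\infty,\qquad\sum_j\beta(m_j)^{1/2}<\infty.
\end{equation}
Let $\mathcal I_j$ be the partition of $(0,1]$ into $2^j$ dyadic intervals. Below, $C$ denotes absolute constants.

\emph{Step 1: Variances.} Put $s_m(I,\theta)^2=E|Z_m(\theta;1_I)|^2$ and
$$
b_j(\theta)=\sup_{m\ge1}\Big(\sum_{I\in\mathcal I_j}s_m(I,\theta)^4\Big)^{1/4}.
$$
For $I\in\mathcal I_j$ let $R_{I,t}=E[\tilde1_I(\xi_t)|\cG_{t-m_j}]$. The difference $\tilde1_I(\xi_t)-R_{I,t}$ is a sum of $m_j$ martingale difference sequences, each with variance at most $2^{-j}$. It contributes at most $m_j2^{-j/2}$ to $s_m(I,\theta)$. Hence
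$$
b_j(\theta)\le m_j2^{-j/4}+\sup_{m\ge1}\Big(\frac1m\sum_{I\in\mathcal I_j}E\Big|\sum_{t=1}^mR_{I,t}e^{-\ii t\theta}\Big|^2\Big)^{1/2}.
$$
The expression in parentheses is a Fej\'er mean of a positive measure with total mass $\sum_IER_{I,0}^2\le\sum_IE|R_{I,0}|\le2\beta(m_j)$. The maximal Fej\'er operator is of weak type $(1,1)$, so the last supremum has integral at most $C\beta(m_j)^{1/2}$. By \eqref{sums}, $\sum_jb_j(\theta)<\infty$ for almost every $\theta$.

\emph{Step 2: Coupling.} Let $2^{i-1}<n\le2^i$ and $m=m_i$, and cut time into blocks of length $m$. We use the coupling lemma of \citet{Be} as in \citet{DMR}. It provides variables $\xi_t^*$ whose blocks have the original laws and differ from the original blocks with probability at most $\beta(m)$. The even blocks are independent, and so are the odd ones. Let $Z_n^*$ be defined like $Z_n$ from the complete blocks of $(\xi_t^*)$ up to time $n$.

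For any $T\subset\{1,\dots,2^i\}$ and any reals $y_t$ we have
\begin{equation}\label{RM}
\int_{-\pi}^\pi\sup_{k,u}\Big|\sum_{t\in T,\ t\le k,\ y_t\le u}e^{-\ii t\theta}\Big|^2d\theta\le Ci^2|T|.
\end{equation}
This is the Rademacher--Menshov argument. Order $T$ by the size of $y_t$. Each initial segment is a union of at most $i+1$ dyadic groups of ranks, and the groups of each size partition $T$. Apply the Cauchy--Schwarz inequality, and then the $L^2$ maximal inequality for Fourier partial sums \citep{Hu} within each group.

We use \eqref{RM} with $T=\{t\le2^i\colon\xi_t\ne\xi_t^*\}$, once for $y_t=\xi_t$ and once for $y_t=\xi_t^*$. Allowing for the incomplete block, we find
$$
\int_{-\pi}^\pi E\max_{2^{i-1}<n\le2^i}\sup_u|Z_n(\theta;u)-Z_n^*(\theta;u)|^2d\theta\le C\big(i^2\beta(m_i)+m_i^22^{-i}\big).
$$
This is summable in $i$. For almost every $\theta$ we may thus replace $Z_n$ by $Z_n^*$.

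\emph{Step 3: Chaining.} Let $\Delta_j(\theta)=\max_{I\in\mathcal I_j}|Z_n^*(\theta;1_I)|$. For $I\in\mathcal I_j$, the sum over one block has second absolute moment $m\,s_m(I,\theta)^2$ and fourth absolute moment at most $m^42^{-j}$. Treating even and odd blocks separately gives
\begin{equation}\label{fourth}
E\Delta_j(\theta)^4\le C\Big(\sum_{I\in\mathcal I_j}s_m(I,\theta)^4+\frac{m^3}n\Big).
\end{equation}
Counting the observations in an interval of $\mathcal I_i$ shows that $Z_n^*(\theta;\cdot)$ oscillates on it by at most $\Delta_i(0)+2n^{-1/2}$. Since $s_m(I,0)^2\le m2^{-i}$ for $I\in\mathcal I_i$, inequality \eqref{fourth} gives $E\Delta_i(0)\to0$. For $|u-u'|\le2^{-J}$ and $i\ge J$ we have
$$
|Z_n^*(\theta;u)-Z_n^*(\theta;u')|\le2\sum_{j=J}^i\Delta_j(\theta)+2\Delta_i(0)+4n^{-1/2}.
$$
As $i(m^3/n)^{1/4}\to0$, another application of \eqref{fourth} yields
$$
\limsup_{n\to\infty}E\sup_{|u-u'|\le2^{-J}}|Z_n^*(\theta;u)-Z_n^*(\theta;u')|\le C\sum_{j\ge J}b_j(\theta).
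$$
By Step~1 the right side tends to zero as $J\to\infty$, for almost every $\theta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barrera and Peligrad(2016)]{BP} {\sc Barrera, D. and Peligrad, M.} (2016). {\it Quenched limit theorems for Fourier transforms and periodogram.} Bernoulli, 22, 275--301.

\bibitem[Berbee(1979)]{Be} {\sc Berbee, H.C.P.} (1979). {\it Random Walks with Stationary Increments and Renewal Theory.} Mathematisch Centrum, Amsterdam.

\bibitem[Bj\"orklund(2026)]{Bj} {\sc Bj\"orklund, M.} (2026). {\it Completely positive entropy and Fourier central limit theorems for stationary random measures.} arXiv:2608.22342.

\bibitem[Bradley(2005)]{Br} {\sc Bradley, R.C.} (2005). {\it Basic properties of strong mixing conditions. A survey and some open questions.} Probability Surveys, 2, 107--144.

\bibitem[Cerovecki and H\"ormann(2017)]{CH} {\sc Cerovecki, C. and H\"ormann, S.} (2017). {\it On the CLT for discrete Fourier transforms of functional time series.} Journal of Multivariate Analysis, 154, 282--295. Cited from arXiv:1506.00970.

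\bibitem[Chobanjan and Tarieladze(1977)]{CT} {\sc Chobanjan, S.A. and Tarieladze, V.I.} (1977). {\it Gaussian characterizations of certain Banach spaces.} Journal of Multivariate Analysis, 7, 183--203.

\bibitem[Cohen and Conze(2013)]{CC} {\sc Cohen, G. and Conze, J.-P.} (2013). {\it The CLT for rotated ergodic sums and related processes.} Discrete and Continuous Dynamical Systems, 33, 3981--4002.

\bibitem[Dette et al.(2020)]{DKA} {\sc Dette, H., Kokot, K. and Aue, A.} (2020). {\it Functional data analysis in the Banach space of continuous functions.} The Annals of Statistics, 48, 1168--1192.

\bibitem[Diestel et al.(1995)]{DJT} {\sc Diestel, J., Jarchow, H. and Tonge, A.} (1995). {\it Absolutely Summing Operators.} Cambridge University Press.

\bibitem[Doukhan et al.(1995)]{DMR} {\sc Doukhan, P., Massart, P. and Rio, E.} (1995). {\it Invariance principles for absolutely regular empirical processes.} Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques, 31, 393--427.

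\bibitem[Dudley(1987)]{Du} {\sc Dudley, R.M.} (1987). {\it Universal Donsker classes and metric entropy.} The Annals of Probability, 15, 1306--1326.

\bibitem[Hoffmann-J{\o}rgensen and Pisier(1976)]{HP} {\sc Hoffmann-J{\o}rgensen, J. and Pisier, G.} (1976). {\it The law of large numbers and the central limit theorem in Banach spaces.} The Annals of Probability, 4, 587--599.

\bibitem[Huhtanen and Per\"am\"aki(2015)]{HuP} {\sc Huhtanen, M. and Per\"am\"aki, A.} (2015). {\it Factoring matrices into the product of circulant and diagonal matrices.} Journal of Fourier Analysis and Applications, 21, 1018--1033.

\bibitem[Hunt(1968)]{Hu} {\sc Hunt, R.A.} (1968). {\it On the convergence of Fourier series.} In: Orthogonal Expansions and Their Continuous Analogues, 235--255. Southern Illinois University Press.

\bibitem[Iwaniec and Kowalski(2004)]{IK} {\sc Iwaniec, H. and Kowalski, E.} (2004). {\it Analytic Number Theory.} American Mathematical Society.

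\bibitem[Katz(1988)]{Ka} {\sc Katz, N.M.} (1988). {\it Gauss Sums, Kloosterman Sums, and Monodromy Groups.} Princeton University Press.

\bibitem[Kley et al.(2016)]{KVDH} {\sc Kley, T., Volgushev, S., Dette, H. and Hallin, M.} (2016). {\it Quantile spectral processes: asymptotic analysis and inference.} Bernoulli, 22, 1770--1807.

\bibitem[Kwapie\'n(1972)]{Kw} {\sc Kwapie\'n, S.} (1972). {\it Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients.} Studia Mathematica, 44, 583--595.

\bibitem[Olevskii(1975)]{Ol} {\sc Olevskii, A.M.} (1975). {\it Fourier Series with Respect to General Orthogonal Systems.} Springer, Berlin.

\bibitem[Panaretos and Tavakoli(2013)]{PT} {\sc Panaretos, V.M. and Tavakoli, S.} (2013). {\it Fourier analysis of stationary time series in function space.} The Annals of Statistics, 41, 568--603.

\bibitem[Peligrad and Wu(2010)]{PW} {\sc Peligrad, M. and Wu, W.B.} (2010). {\it Central limit theorem for Fourier transforms of stationary processes.} The Annals of Probability, 38, 2009--2022.

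\bibitem[van der Vaart and Wellner(1996)]{VW} {\sc van der Vaart, A.W. and Wellner, J.A.} (1996). {\it Weak Convergence and Empirical Processes.} Springer, New York.

\end{thebibliography}

\end{document}
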